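# ON THE NUMBER OF CONTROLS AND THE MEMORY NEEDED FOR ADAPTIVE CONTROL OF A PARTIALLY OBSERVED MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with $s$ states and finitely many control values is observed through indicators of its states in Gaussian noise. Its transition matrices are uniformly positive and form a smoothly embedded $d$-parameter family. Di Masi and Stettner proved that some finite family of controls based on approximate filters contains, for every parameter, an $\varepsilon$-optimal control for the long run average cost. We show that $O(\varepsilon^{-d/2})$ such controls suffice. We also construct a deterministic automaton with $O(\varepsilon^{-(d+s-1)/2})$ states which is $\varepsilon$-optimal for all parameters and never observes the cost. Under a nondegeneracy condition at one interior parameter, neither order can be improved, the second not even by randomized, time-dependent automata. The condition is verified, for an explicit open class of costs, for the family of all transition matrices with entries at least $\beta$, where $0<\beta<1/s$.

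*2020 Mathematics Subject Classification:* Primary 93E35, 93E20; Secondary 93E11, 90C40.

*Key words and phrases:* adaptive control, approximate filter, finite memory, lower bounds, long run average cost.

**1. Introduction.** Let $x_k$, $k=0,1,\dots$, be a controlled Markov chain on $E=\{1,\dots,s\}$ with control values in $V=\{1,\dots,m\}$, where $s,m\ge2$. Its transition matrices $P^v_\alpha$ depend on an unknown parameter $\alpha$ in a compact convex set $A\subset\mathbb R^d$, $d\ge1$, with nonempty interior. The controller observes

$$y_k=h_{x_k}e_{x_k}+w_k,\qquad k\ge0. \tag{1}$$

Here $e_1,\dots,e_s$ is the standard basis of $\mathbb R^s$, the $h_i$ are known nonzero numbers, and the $w_k$ are independent standard normal vectors. The control $v_k$ may depend on $y_0,\dots,y_k$ and on independent randomization. For a known function $c:E\times V\to\mathbb R$, its cost is

$$J^\alpha(\{v_k\})=\limsup_{n\to\infty}n^{-1}\,\mathbb E^\alpha\sum_{k=0}^{n-1}c(x_k,v_k). \tag{2}$$

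A control is *$\varepsilon$-optimal for $\alpha$* if (2) exceeds its infimum by at most $\varepsilon$. Throughout we assume:

(A.1) $P^v_\alpha(i,j)\ge\beta>0$ for all $\alpha\in A$, $v\in V$ and $i,j\in E$;

(A.2) $\alpha\mapsto(P^v_\alpha)_{v\in V}$ is a $C^\infty$ embedding of an open neighbourhood of $A$ into the set of $m$-tuples of positive stochastic matrices.

The main example is the *full family*, consisting of all $m$-tuples with entries at least $\beta$, where $\beta<1/s$. It has $d=ms(s-1)$.

Let $S$ be the simplex of probability row vectors on $E$, and let $S_\beta=\{q\in S:\min_iq(i)\ge\beta\}$. The conditional laws $q_k$ and $\pi_k$ of $x_k$, before and after $y_k$ is seen, satisfy

$$\pi_k(i)\propto q_k(i)\exp(h_iy_k^i-h_i^2/2),\qquad q_{k+1}=\pi_kP_\alpha^{v_k}. \tag{3}$$

A *filter control* runs (3) with a fixed $\hat\alpha\in A$ in place of $\alpha$, and applies a fixed Borel function of this approximate filter. Let $N(\varepsilon)$ be the least number of filter controls such that, for each $\alpha\in A$, one of them is $\varepsilon$-optimal for $\alpha$. Di Masi and Stettner [5, Corollary 5] proved that $N(\varepsilon)$ is finite, for general compact $A$ and $V$. They obtained a nearly self-optimizing procedure by trying these controls in turn and comparing periodic reports of the cost.

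To measure the size of adaptive procedures of any design, we also consider *automata*

$$(v_k,\xi_{k+1})=F(\xi_k,y_k),\qquad \xi_k\in\{1,\dots,K\}, \tag{4}$$

with $F$ Borel and $\xi_0$ fixed. In a *general automaton*, $F$ may also depend on $k$ and on a random variable drawn afresh at each step. Automata receive no reports of the cost. Let $K(\varepsilon)$ be the least number of states of an automaton (4) which is $\varepsilon$-optimal for all $\alpha\in A$ at once.

Our aim is to prove that, as $\varepsilon\to0$,

$$N(\varepsilon)\asymp\varepsilon^{-d/2},\qquad K(\varepsilon)\asymp\varepsilon^{-(d+s-1)/2}. \tag{5}$$

The upper bounds hold under (A.1) and (A.2) for every cost. The lower bounds hold when the interior of $A$ contains a regular parameter, in the sense of Section 3. For the full family this is the case whenever

(C) $c(i,v)\ne c(i,v')$ for all $i$ and all $v\ne v'$, and every $v$ is the unique minimizer of $\sum_i\pi(i)c(i,v)$ for some $\pi\in S$.

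With complete observation, the $m^s$ stationary laws contain an optimal one for every parameter. The noise in (1) changes this completely. Although the procedure of [5] never estimates $\alpha$, near a regular parameter each of its controls can serve only a set of volume $O(\varepsilon^{d/2})$.

Section 2 collects what we need about the Bellman equation. In Section 3 we show that a nearly optimal rule for two consecutive decisions locally determines both the parameter and the conditional law of the state. This gives the lower bounds of Section 4. Sections 5 and 6 construct the family of controls and the automaton.

Finite coverings by controllers are a standard tool for linear systems [1]. Preiss and Sukhatme [14] introduced a suboptimal covering number and found its growth with the size of the parameter set for scalar linear-quadratic problems. For partially observed chains, explicit estimates of the loss due to a wrong model are given by Demirci, Kara and Yüksel [4]. Estimates of this kind are of first order in the model error and lead to $\varepsilon^{-d}$ controls. For a known discounted model, Kutay, Eryilmaz and Shroff [10] bound the loss of an automaton from below by Fano's inequality, and from above, to first order, by rounding $q_k$. Lemma 5 uses the same rounding scheme. We know of no earlier determination of either order in (5).

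Several ideas are borrowed. For linear-quadratic problems, the loss is known to be quadratic in the parameter error [12], and lower bounds have been obtained by showing that good control forces estimation [15]. The exponent $d/2$ is that of the approximation of convex bodies by polytopes [3], [6]. Learning by an automaton which performs a random walk with rare transitions comes from finite-memory statistics [8], [11]. Our walk uses the Metropolis rule [13], and coins built from Bernstein polynomials as in [9].

**2. The Bellman equation and recursive controls.** The letter $C$ denotes positive constants that depend only on the model and may change from line to line. For a positive vector $\pi$ put

$$\ell(\pi)=\big(\ln(\pi(i)/\pi(s))\big)_{i<s}\in\mathbb R^{s-1}.$$

Let $\sigma$ be the inverse of the restriction of $\ell$ to the interior of $S$. Its derivatives of every order are bounded. For $k\ge1$ we have $q_k\in S_\beta$, and (3) gives

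$$\ell(\pi_k)=\ell(q_k)+\eta_k,\qquad \eta_k^i=h_iy_k^i-h_sy_k^s-(h_i^2-h_s^2)/2. \tag{6}$$

Given $x_k=i$, the vector $\eta_k$ has a nondegenerate normal density $\varphi_i$. The minorization on which [5] rests takes the form

$$\varphi_*(\zeta):=\min_{i\in E}\min_{q\in S_\beta}\varphi_i(\zeta-\ell(q))>0,\qquad \gamma:=\int\varphi_*(\zeta)\,d\zeta>0. \tag{7}$$

Write $c_v=(c(i,v))_{i\in E}$.

**Lemma 1.** *For each $\alpha\in A$ there are a continuous function $W^\alpha$ on $S_\beta$, unique up to an additive constant, and a number $\lambda^\alpha$ such that, with*

$$Q_v^\alpha(\zeta)=\langle\sigma(\zeta),c_v\rangle+W^\alpha(\sigma(\zeta)P_\alpha^v), \tag{8}$$

*we have*

$$W^\alpha(q)+\lambda^\alpha=\int\min_vQ_v^\alpha(\zeta)\sum_iq(i)\varphi_i(\zeta-\ell(q))\,d\zeta. \tag{9}$$

*If $W^\alpha$ is normalized to vanish at the uniform law, then $\|Q_v^\alpha\|_{C^2}\le C$ and $\|Q_v^\alpha-Q_v^{\alpha'}\|_{C^1}\le C|\alpha-\alpha'|$.*

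**Proof.** Denote the right side of (9) by $T_\alpha W^\alpha$. By (7),
$$\operatorname{osc}(T_\alpha W-T_\alpha W')\le(1-\gamma)\operatorname{osc}(W-W').$$
This gives existence, uniqueness and $\|W^\alpha\|_\infty\le C$.

By differentiation of the Gaussian kernel, integration against it maps bounded functions boundedly into $C^2(S_\beta)$. Hence $\|W^\alpha\|_{C^2}\le C$, and so $\|T_\alpha W^\alpha-T_{\alpha'}W^\alpha\|_\infty\le C|\alpha-\alpha'|$. The contraction property now gives $\|W^\alpha-W^{\alpha'}\|_\infty\le C|\alpha-\alpha'|$. By (9) the same estimate holds in $C^2$. The bounds on $Q_v^\alpha$ follow from (8). ■

Define the *gap*
$$\Delta^\alpha(\zeta,v)=Q_v^\alpha(\zeta)-\min_{v'}Q_{v'}^\alpha(\zeta),$$
and put $\Delta_k=\Delta^\alpha(\ell(\pi_k),v_k)$. Let $\mathcal F_k$ be generated by the observations and randomizations before time $k$. For $k\ge1$, (8) and (9) give
$$\mathbb E^\alpha[c(x_k,v_k)+W^\alpha(q_{k+1})\mid\mathcal F_k]=W^\alpha(q_k)+\lambda^\alpha+\mathbb E^\alpha[\Delta_k\mid\mathcal F_k].$$
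Therefore every control satisfies

$$J^\alpha(\{v_k\})-\lambda^\alpha=\limsup_{n\to\infty}n^{-1}\sum_{k=1}^n\mathbb E^\alpha\Delta_k. \tag{10}$$

Thus $\lambda^\alpha$ is the optimal cost. We call $v$ *optimal at $\zeta$* if $\Delta^\alpha(\zeta,v)=0$, and write $u^\alpha(\zeta)$ for the least such $v$.

A *recursive control* is a pair $\kappa=(u,r)$ of Borel maps $u:\mathbb R^{s-1}\to V$ and $r:\mathbb R^{s-1}\to S_\beta$. Starting from some $\hat q_0\in S_\beta$, it acts by

$$\hat\zeta_k=\ell(\hat q_k)+\eta_k,\qquad v_k=u(\hat\zeta_k),\qquad \hat q_{k+1}=r(\hat\zeta_k). \tag{11}$$

Filter controls are the case $r(\zeta)=\sigma(\zeta)P_{\hat\alpha}^{u(\zeta)}$.

**Lemma 2.** *The cost $J^\alpha(\kappa)$ of a recursive control does not depend on the initial conditions, and the expected cost of the first $n$ steps differs from $nJ^\alpha(\kappa)$ by at most $C$. For each $\hat\alpha\in A$ there is a vector $g$ with $|g|\le C$ such that*

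$$|J^\alpha(\kappa)-J^{\hat\alpha}(\kappa)-\langle g,\alpha-\hat\alpha\rangle|\le C|\alpha-\hat\alpha|^2,\qquad\alpha\in A. \tag{12}$$

*The constants do not depend on $\kappa$.*

**Proof.** The pair $(x_k,\hat\zeta_k)$ is a Markov process with kernel
$$\Gamma_\alpha(i,\zeta;j,d\zeta')=P_\alpha^{u(\zeta)}(i,j)\,\varphi_j(\zeta'-\ell(r(\zeta)))\,d\zeta'\ge\beta\varphi_*(\zeta')\,d\zeta'.$$
As in [5, Proposition 2], it converges in total variation to its invariant law $\Psi_\alpha$ at a uniform geometric rate. This proves the first sentence.

It also shows that, for bounded $f_0$, the equation $f-\Gamma_{\hat\alpha}f=f_0-\Psi_{\hat\alpha}f_0$ has a solution with $\|f\|_\infty\le C\|f_0\|_\infty$. Integrating the equation against $\Psi_\alpha$, we obtain
$$\Psi_\alpha f_0-\Psi_{\hat\alpha}f_0=\Psi_\alpha(\Gamma_\alpha-\Gamma_{\hat\alpha})f.$$
In particular $\|\Psi_\alpha-\Psi_{\hat\alpha}\|\le C|\alpha-\hat\alpha|$. Now take $f_0(i,\zeta)=c(i,u(\zeta))$. On the right side, replace $\Psi_\alpha$ by $\Psi_{\hat\alpha}$, and $P^v_\alpha-P^v_{\hat\alpha}$ by its linear part. Both errors are at most $C|\alpha-\hat\alpha|^2$. ■

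**3. Separation of parameters by two decisions.** Let $V(\alpha)$ be the set of those $v$ which are the only optimal value at some $\zeta$. A *switching point* is a point $\zeta$ at which exactly two values $a,a'$ are optimal and the *normal* $\nabla(Q_a^\alpha-Q_{a'}^\alpha)(\zeta)$ is nonzero. A parameter $\alpha_*$ is *regular* if

(R.1) the matrices $P_{\alpha_*}^v$, $v\in V$, are invertible;

(R.2) the map $\alpha\mapsto(P_\alpha^v)_{v\in V(\alpha_*)}$ has injective differential at $\alpha_*$;

(R.3) the normals at the switching points for $\alpha_*$ span $\mathbb R^{s-1}$.

By (A.2), condition (R.2) holds if $V(\alpha_*)=V$. For $s=2$, condition (R.3) asks only for one switching point. Some such hypothesis is needed for a lower bound: if one value of the control is always optimal, then $N(\varepsilon)=K(\varepsilon)=1$.

**Proposition 1.** *Under* (C), *the full family has a regular parameter in its interior.*

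**Proof.** Consider first the interior parameter $\alpha^\circ$ at which all entries equal $1/s$. There $Q_v(\zeta)=\langle\sigma(\zeta),c_v\rangle$, so $V(\alpha^\circ)=V$.

The polytope of those $\pi\in S$ for which $v=1$ minimizes $\langle\pi,c_v\rangle$ has nonempty interior and differs from $S$. Hence it has a facet whose relative interior lies in the interior of $S$. This facet spans a hyperplane $\delta^\perp$, where $\delta=c_1-c_a$ for some $a$. Remove from its relative interior all the hyperplanes $(c_1-c_v)^\perp$, $v\neq1$, other than $\delta^\perp$. The remaining set $\Sigma$ still spans $\delta^\perp$.

At $\pi\in\Sigma$, all minimizing vectors $c_v$ lie on the line $c_1+\mathbb R\delta$. Of three collinear vectors the middle one is never a unique minimizer, so only $1$ and $a$ are optimal. The normal at $\ell(\pi)$ is $(\pi(i)\delta(i))_{i<s}$. Since $\delta$ has no zero coordinate, this is an injective linear function of $\pi\in\delta^\perp$. So (R.3) holds at $\alpha^\circ$.

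By Lemma 1 and the intermediate value theorem, a switching point persists under a small change of $\alpha$, with a small change of its normal. Thus (R.3) and the equality $V(\alpha)=V$ hold near $\alpha^\circ$. Condition (R.1) holds on a dense set. ■

For the rest of this section, $\alpha_*$ is a regular interior point of $A$. The letter $U$ denotes a closed ball in $A$ centred at $\alpha_*$, which we shrink when necessary. All matrices are invertible on $U$.

Suppose that two models receive the same observation. By (6), their filters differ in the coordinates $\ell$ by a shift that does not depend on this observation. The first lemma says that a single decision can suit both models for essentially only one small shift.

**Lemma 3.** *There are $\delta>0$, a ball $U$ and a bounded set $B\subset\mathbb R^{s-1}$ such that, for $\alpha,\alpha'\in U$, the function*
$$D(b)=\int_B\min_v\big[\Delta^\alpha(\zeta,v)+\Delta^{\alpha'}(\zeta+b,v)\big]\,d\zeta$$
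*satisfies*

$$|b-b'|^2\le C\,(D(b)+D(b'))\qquad\text{for }|b|,|b'|\le\delta. \tag{13}$$

**Proof.** Choose switching points $\zeta_1,\dots,\zeta_{s-1}$ with independent normals $n_l$. Choose $\chi>0$ such that $\max_l|\langle n_l,x\rangle|\ge3\chi|x|$ for all $x$, and $|n_l|\ge3\chi$ for all $l$. Let $g_l^\alpha$ be the difference $Q_a^\alpha-Q_{a'}^\alpha$ belonging to $\zeta_l$.

By Lemma 1 we can choose $\delta,\chi_0>0$ and $U$ with the following properties for $\alpha\in U$. First, $|g_l^\alpha(\zeta_l)|\le\chi\delta$. Second, on the ball of radius $4\delta$ about $\zeta_l$ we have $|\nabla g_l^\alpha-n_l|\le\chi$, and every value other than $a,a'$ has gap at least $\chi_0$. Let $B$ be the union of these balls.

Put $\tau=|b-b'|$ and choose $l$ with $|\langle n_l,b-b'\rangle|\ge3\chi\tau$. Write $g=g_l^\alpha$, $g'=g_l^{\alpha'}$ and $e=n_l/|n_l|$. Let $x\perp e$ with $|x|\le\delta$. Then $|g(\zeta_l+x)|\le2\chi\delta$, while the derivative of $g$ in the direction $e$ is at least $2\chi$. So $g$ vanishes at a point $\zeta^\circ=\zeta_l+x+t^\circ e$ with $|t^\circ|\le\delta$. Moreover,
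$$|g'(\zeta^\circ+b)-g'(\zeta^\circ+b')|\ge2\chi\tau.$$
Hence $|g'(\zeta^\circ+b'')|\ge\chi\tau$ for some $b''\in\{b,b'\}$.

Consider the segment
$$\zeta=\zeta^\circ+te,\qquad |t|\le\frac{\chi\tau}{2(|n_l|+\chi)}\le\frac\tau8.$$
On it, $g'(\zeta+b'')$ keeps its sign and has modulus at least $\chi\tau/2$. On one half of it, $g(\zeta)$ has the opposite sign and modulus at least $2\chi|t|$. On that half, every $v$ satisfies
$$\Delta^\alpha(\zeta,v)+\Delta^{\alpha'}(\zeta+b'',v)\ge\min\{2\chi|t|,\chi\tau/2,\chi_0\}\ge|t|/C.$$
Thus the sum of the integrands of $D(b)$ and $D(b')$ has integral at least $\tau^2/C$ along the segment. Integration in $x$ gives (13). For $s=2$ only $x=0$ occurs, and this last step is not needed. ■

The second lemma says that no small shift turns the prediction step of one model into that of another. Put $F_v^\alpha(\zeta)=\ell(\sigma(\zeta)P_\alpha^v)$. For each $v\in V(\alpha_*)$, fix a closed ball $B_v$ of positive radius on which $v$ is the only optimal value for $\alpha_*$.

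**Lemma 4.** *For $\alpha,\alpha'$ near $\alpha_*$ and $b$ near $0$,*

$$|\alpha-\alpha'|^2+|b|^2\le C\sum_{v\in V(\alpha_*)}\int_{B_v}|F_v^{\alpha'}(\zeta+b)-F_v^\alpha(\zeta)-b|^2\,d\zeta. \tag{14}$$

**Proof.** The map $\Theta(\alpha,b)=(F_v^\alpha(\cdot+b)-b)_{v\in V(\alpha_*)}$ is continuously differentiable with values in $\bigoplus_vL^2(B_v;\mathbb R^{s-1})$. The sum in (14) is $\|\Theta(\alpha',b)-\Theta(\alpha,0)\|^2$. So it suffices to show that the differential of $\Theta$ at $(\alpha_*,0)$ is injective.

Let $\bar b$ be the column vector $(b_1,\dots,b_{s-1},0)$ and $G=\operatorname{diag}\bar b$. Then
$$F_v^\alpha(\zeta+b)-b=\ell\big(\sigma(\zeta)e^GP_\alpha^ve^{-G}\big).$$
Suppose that the differential vanishes in the direction $(\dot\alpha,b)$. Fix $v\in V(\alpha_*)$. Write $P=P_{\alpha_*}^v$, let $\dot P$ be its derivative in the direction $\dot\alpha$, and put
$$X=\dot P+GP-PG.$$
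For $\pi\in\sigma(B_v)$, the vanishing of the differential says that $(\pi X)(j)/(\pi P)(j)$ does not depend on $j$. So every vector of an open cone is a left eigenvector of $XP^{-1}$. Hence $X=\omega P$ for some number $\omega$.

Apply both sides to the vector $\mathbf 1$ of ones. Since $P\mathbf 1=\mathbf 1$ and $\dot P\mathbf 1=0$, we get
$$\bar b-P\bar b=\omega\mathbf 1.$$
Multiplication by the invariant law of $P$ gives $\omega=0$. As $P$ is positive, $P\bar b=\bar b$ forces $\bar b$ to be constant, hence zero. Therefore $\dot P=0$ for every $v\in V(\alpha_*)$, and $\dot\alpha=0$ by (R.2). ■

A *two-step rule* $\vartheta$ chooses $v_0$ from $y_0$ and $v_1$ from $(y_0,y_1)$, possibly with independent randomization. Its *loss* $L_\vartheta(\alpha,q)$ is the expectation of $\Delta_0+\Delta_1$ when the parameter is $\alpha$ and $x_0$ has law $q\in S_\beta$. By dominated convergence, the loss is continuous in $(\alpha,q)$.

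**Proposition 2.** *There are a ball $U$ and a constant $C$ such that, for every two-step rule $\vartheta$ and every $t>0$, the set*
$$\{(\alpha,q)\in U\times S_\beta:L_\vartheta(\alpha,q)\le t\}$$
*is covered by at most $C$ balls of radius $C\sqrt t$.*

**Proof.** We find $\delta'>0$ such that, whenever $b=\ell(q')-\ell(q)$ has $|b|\le\delta'$,

$$|\alpha-\alpha'|^2+|b|^2\le C\,\big(L_\vartheta(\alpha,q)+L_\vartheta(\alpha',q')\big). \tag{15}$$

This suffices, because $\ell(S_\beta)$ is a finite union of sets of diameter at most $\delta'$ and $\sigma$ is Lipschitz.

Choose $U$ and $\delta'\le\delta$ so small that (13) and (14) hold and, for $\zeta\in B_v$,
$$|F_v^{\alpha'}(\zeta+b)-F_v^\alpha(\zeta)|\le\delta,\qquad \Delta^\alpha(\zeta,v')\ge1/C\quad(v'\ne v).$$

The likelihood ratios between the states are functions of $\eta_k$. Hence the law of $y_k$ given $\eta_k$ does not depend on $x_k$, and $\vartheta$ can be realized as a randomized function of $\eta_0,\eta_1$, in the same way for all $(\alpha,q)$. Conditioning on the randomization, we may assume that $\vartheta$ is a deterministic function of $\eta_0,\eta_1$.

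Put $\zeta=\ell(q)+\eta_0$, regard $v_0$ as a function of $\zeta$, and put $\zeta'=F_{v_0}^\alpha(\zeta)+\eta_1$. In the coordinates $\ell$, the two successive filters of the model $(\alpha,q)$ are $\zeta$ and $\zeta'$. Those of $(\alpha',q')$ are $\zeta+b$ and $\zeta'+b_1(\zeta)$, where
$$b_1(\zeta)=F_{v_0}^{\alpha'}(\zeta+b)-F_{v_0}^\alpha(\zeta).$$
In both models, the density of $\zeta$ and the conditional density of $\zeta'$ given $\zeta$ are at least $\varphi_*$. Let $B'=B\cup\bigcup_vB_v$ and
$$I_0=\int_{B'}\big[\Delta^\alpha(\zeta,v_0)+\Delta^{\alpha'}(\zeta+b,v_0)\big]\,d\zeta,\qquad I_1=\int_{B'}D(b_1(\zeta))\,d\zeta.$$
Then $I_0+I_1\le C(L_\vartheta(\alpha,q)+L_\vartheta(\alpha',q'))$ and $D(b)\le I_0$.

Now let $\zeta\in B_v$. If $v_0(\zeta)=v$, the integrand in (14) is $|b_1(\zeta)-b|^2$, which is at most $C(D(b)+D(b_1(\zeta)))$ by Lemma 3. If $v_0(\zeta)\ne v$, the integrand is at most $4\delta^2\le C\Delta^\alpha(\zeta,v_0)$. So the right side of (14) is at most $C(I_0+I_1)$, which proves (15). ■

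**4. Lower bounds.** At any time, the internal state of a controller fixes its rule for the next two decisions. We apply Proposition 2 to these rules.

**Theorem 1.** *Assume* (A.1), (A.2), *and that the interior of $A$ contains a regular parameter. Then there are a ball $U\subset A$ and a constant $C$ with the following properties.*

(a) *For every recursive control and every $\varepsilon>0$, the set of $\alpha\in U$ for which the control is $\varepsilon$-optimal has volume at most $C\varepsilon^{d/2}$.*

(b) *Every general automaton with $K$ states satisfies*
$$\int_U\big(J^\alpha(\{v_k\})-\lambda^\alpha\big)\,d\alpha\ge C^{-1}K^{-2/(d+s-1)}.$$

*In particular, $N(\varepsilon)\ge C^{-1}\varepsilon^{-d/2}$ and $K(\varepsilon)\ge C^{-1}\varepsilon^{-(d+s-1)/2}$.*

**Proof.** (a) For $\kappa=(u,r)$, let $\vartheta(\zeta)$ be the two-step rule obtained by starting (11) at $r(\zeta)$. Put
$$L^*(\alpha,\zeta)=\min_{q\in S_\beta}L_{\vartheta(\zeta)}(\alpha,q).$$
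This is a Borel function, since the loss is continuous in $(\alpha,q)$. For $k\ge1$,
$$\mathbb E^\alpha[\Delta_k+\Delta_{k+1}\mid\mathcal F_k]=L_{\vartheta(\hat\zeta_{k-1})}(\alpha,q_k)\ge L^*(\alpha,\hat\zeta_{k-1}).$$
The density of $\hat\zeta_{k-1}$ is at least $\varphi_*$, so (10) gives
$$\int L^*(\alpha,\zeta)\varphi_*(\zeta)\,d\zeta\le2(J^\alpha(\kappa)-\lambda^\alpha).$$

Let $A_\kappa$ be the set in (a). For $\alpha\in A_\kappa$, Markov's inequality shows that $\{\zeta:L^*(\alpha,\zeta)\le4\varepsilon/\gamma\}$ has $\varphi_*$-measure at least $\gamma/2$. For fixed $\zeta$, Proposition 2 shows that $\{\alpha\in U:L^*(\alpha,\zeta)\le4\varepsilon/\gamma\}$ has volume at most $C\varepsilon^{d/2}$. By Fubini's theorem,
$$(\gamma/2)\operatorname{vol}A_\kappa\le\gamma C\varepsilon^{d/2}.$$

(b) We first show that, for $k\ge2$ and $\alpha\in U$, the law of $q_k$ has a density on $S$ bounded by $C$, whatever the control. By (6), the density of $\ell(\pi_{k-1})$ is at most $Ce^{-|\zeta|^2/C}$. The Jacobian of $\ell$ at $\pi=\sigma(\zeta)$ is $\prod_i\pi(i)^{-1}\le Ce^{C|\zeta|}$. So $\pi_{k-1}$ has a bounded density. For Borel $Z\subset S$, invertibility of the matrices then gives
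$$\mathbb P^\alpha\{q_k\in Z\}\le\sum_v\mathbb P^\alpha\{\pi_{k-1}P_\alpha^v\in Z\}\le C\operatorname{vol}Z.$$

Now draw $\alpha$ uniformly from $U$. The pair $(\alpha,q_k)$ has a bounded density on a set of dimension $d+s-1$. Each value $\xi$ of $\xi_k$ determines a two-step rule $\vartheta(k,\xi)$. By Proposition 2,
$$\mathbb P\Big\{\min_\xi L_{\vartheta(k,\xi)}(\alpha,q_k)\le t\Big\}\le CKt^{(d+s-1)/2}.$$
Choose $t$ so that the right side equals $1/2$. Then, for every $k\ge2$,
$$\mathbb E(\Delta_k+\Delta_{k+1})=\mathbb E\,L_{\vartheta(k,\xi_k)}(\alpha,q_k)\ge t/2.$$
The gaps are bounded. So (10) and Fatou's lemma for upper limits show that the mean of $J^\alpha-\lambda^\alpha$ over $U$ is at least $t/4$. ■

**5. Small families of nearly optimal controls.** From now on no regularity is assumed. The function $\alpha\mapsto\lambda^\alpha$ may then have corners, near which the loss caused by a wrong parameter is of first order. We therefore place a grid in a space of slopes rather than in $A$. For use in Section 6, we also show that a suitable random point of the grid is nearly optimal on average.

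A *chart* is a smooth map $z$ from a neighbourhood of $A$ to $\mathbb R^d$ such that $|\alpha-\alpha'|\le C|z(\alpha)-z(\alpha')|$ on $A$. Its differential has a bounded inverse on $A$. Constants may now depend on the chart.

**Proposition 3.** *For every chart $z$ there are an integer $R$ and a constant $C$ with the following property. Let $M\ge1$ be an integer, and let*
$$\Lambda=M^{-1}\mathbb Z^d\cap[-R,R]^d.$$
*For each $\hat\alpha\in A$, let $\kappa_{\hat\alpha}$ be a recursive control that is $\varepsilon_0$-optimal for $\hat\alpha$. Then there are a function $H:\mathbb R^d\to\mathbb R$ and, for each $p\in\Lambda$, a probability distribution on at most $d+2$ of these controls, with mean cost $J_p(\alpha)$, such that the laws*

$$\nu_\alpha(p)\propto\exp\{-M^2(H(p)+\langle p,z(\alpha)\rangle)\},\qquad p\in\Lambda, \tag{16}$$

*satisfy*

$$\sum_{p\in\Lambda}\nu_\alpha(p)J_p(\alpha)\le\lambda^\alpha+\varepsilon_0+CM^{-2},\qquad\alpha\in A. \tag{17}$$

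**Proof.** Write $z=z(\alpha)$ and $\hat z=z(\hat\alpha)$. We have
$$\alpha-\hat\alpha=Dz(\hat\alpha)^{-1}(z-\hat z)+O(|z-\hat z|^2).$$
So (12) provides a constant $C_1$ and, for each $\hat\alpha$, a pair $(a,g)\in\mathbb R\times\mathbb R^d$ of norm at most $C$ such that
$$J^\alpha(\kappa_{\hat\alpha})\le a+\langle g,z\rangle+C_1|z|^2,\qquad\alpha\in A,$$
with equality at $\alpha=\hat\alpha$. Let $\mathcal K$ be the convex hull of these pairs. Choose $R$, independently of $M$ and of the controls, to bound $|g|+|z|$. Define
$$H(p)=\inf_{(a,g)\in\mathcal K}\big(a+\tfrac12|g-p|^2\big)$$
and

$$\begin{aligned}\Phi_\alpha(p)&=H(p)+\langle p,z\rangle+(C_1+\tfrac12)|z|^2\\&=\inf_{(a,g)\in\mathcal K}\big[a+\langle g,z\rangle+C_1|z|^2+\tfrac12|g-z-p|^2\big].\end{aligned} \tag{18}$$

For $p\in\Lambda$, take a pair that attains $H(p)$ within $M^{-2}$. By Carathéodory's theorem it is a convex combination of at most $d+2$ of the original pairs. The coefficients define the distribution attached to $p$, and (18) gives
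$$J_p(\alpha)\le\Phi_\alpha(p)+M^{-2}\qquad\text{for all }\alpha\in A.$$

Fix $\alpha$. By the second line of (18), $\Phi_\alpha$ is convex and attains its minimum at some $p_*\in[-R,R]^d$. The pair belonging to $\hat\alpha=\alpha$ shows that $\Phi_\alpha(p_*)\le\lambda^\alpha+\varepsilon_0$. Put $f=M^2(\Phi_\alpha-\Phi_\alpha(p_*))$, so that $\nu_\alpha\propto e^{-f}$. It remains to prove that $\sum_p\nu_\alpha(p)f(p)\le C$.

By (18), $\sqrt f$ is an infimum of functions of the form $M(a'+\frac12|p-p'|^2)^{1/2}$ with $a'\ge0$. Hence it is $M$-Lipschitz. Let $n(t)$ be the number of $p\in\Lambda$ with $f(p)\le t$, and let $t_0=(1+\sqrt d)^2$. Rounding $p_*$ to $\Lambda$ shows that $n(t_0)\ge1$.

Let $t\ge1$ and $p\in\Lambda$ with $f(p)\le t$. By convexity, $f\le1$ at $p_*+(p-p_*)/t$. So $f\le t_0$ at a nearest point of $\Lambda$. The points $p$ which lead to a given point of $\Lambda$ lie in a cube of side $t/M$. Therefore $n(t)\le(t+1)^dn(t_0)$, and
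$$\sum_p\nu_\alpha(p)f(p)\le\frac{\sum_{t=1}^\infty te^{1-t}n(t)}{e^{-t_0}n(t_0)}\le C.\qquad■$$

**Theorem 2.** *Under* (A.1) *and* (A.2), *$N(\varepsilon)\le C\varepsilon^{-d/2}$ for $0<\varepsilon\le1$.*

**Proof.** Let $\kappa_{\hat\alpha}$ be the filter control with parameter $\hat\alpha$ and law $u^{\hat\alpha}$. It is optimal for $\hat\alpha$, by (10) and Lemma 2. Apply Proposition 3 with $z(\alpha)=\alpha$ and $\varepsilon_0=0$. At most $(d+2)(2RM+1)^d$ controls occur in (17), and for each $\alpha$ one of them is $CM^{-2}$-optimal. Take $M$ of order $\varepsilon^{-1/2}$. ■

**6. Adaptive control by a finite automaton.** The automaton will sample from (16) without knowing $\alpha$, and will run the sampled control with a rounded filter. We first show that the loss due to rounding is of second order, whatever the shape of the decision regions.

**Lemma 5.** *For every $\hat\alpha\in A$ and $M\ge1$ there is a recursive control $(u,r)$ which is $CM^{-2}$-optimal for $\hat\alpha$ and in which $r$ takes at most $CM^{s-1}$ values.*

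**Proof.** Let the parameter be $\hat\alpha$, and omit it from the notation. Take $u=u^{\hat\alpha}$. Let $r(\zeta)$ be a point nearest to $\sigma(\zeta)P^{u(\zeta)}$ in a fixed $M^{-1}$-net of $S_\beta$ with at most $CM^{s-1}$ points.

Put $b_k=\ell(q_k)-\ell(\hat q_k)$, so that $\ell(\pi_k)=\hat\zeta_k+b_k$. Hilbert's projective distance between positive vectors $q,q'$ is a norm $\|\cdot\|$ of $\ell(q)-\ell(q')$. By Birkhoff's theorem [2], matrices with entries in $[\beta,1]$ contract this distance by a factor $\tau=\tau(\beta)<1$. Hence $\|b_{k+1}\|\le\tau\|b_k\|+C/M$. It follows that $|b_k|\le C/M$ after a deterministic time.

Write $Q_*=\min_vQ_v$. The gaps are nonnegative, and the $Q_v$ have bounded second derivatives. Therefore
$$\begin{aligned}\Delta(\zeta+b,u(\zeta))&\le\Delta(\zeta+b,u(\zeta))+\Delta(\zeta-b,u(\zeta))\\&\le2Q_*(\zeta)-Q_*(\zeta+b)-Q_*(\zeta-b)+C|b|^2.\end{aligned}$$
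Given $\mathcal F_k$, the vector $b_k$ is fixed and $\hat\zeta_k$ has density $f(\zeta)=\sum_iq_k(i)\varphi_i(\zeta-\ell(\hat q_k))$. Integrating, and moving the shifts onto $f$, we get
$$\mathbb E[\Delta_k\mid\mathcal F_k]\le\int Q_*(\zeta)\big[2f(\zeta)-f(\zeta-b_k)-f(\zeta+b_k)\big]\,d\zeta+C|b_k|^2.$$
The second derivatives of $f$ are bounded in $L^1$, so the right side is at most $C|b_k|^2$. Now apply (10). ■

Next we extract coins from the observations. Fix a small $\rho>0$. The *test* $(v,i,j)$ uses the control value $v$ throughout. It waits for a geometric number of steps with mean $1/\rho$. At the next two times $k,k+1$ it computes
$$\operatorname{sign}(h_iy_k^i)\operatorname{sign}(h_jy_{k+1}^j),$$
and it succeeds if this product is $1$.

Given $x_k$, the first factor has mean $\chi_i1_{\{x_k=i\}}$, where $\chi_i=\mathbb P\{|w_k^i|<|h_i|\}>0$. Let $\mu_\alpha^v$ be the invariant law of $P_\alpha^v$. By (A.1), conditionally on everything before the test, including the state at its start, the probability of success is $t_{vij}(\alpha)+O(\rho)$, where

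$$t_{vij}(\alpha)=\tfrac12\big(1+\chi_i\chi_j\,\mu_\alpha^v(i)P_\alpha^v(i,j)\big). \tag{19}$$

An *experiment* performs a fixed finite list of tests, and then declares success with a probability that depends on their outcomes. Its conditional probability of success is $\theta(\alpha)+O(\rho)$, where the *ideal probability* $\theta(\alpha)$ is computed from independent coins with probabilities (19). The number of memory states that it uses does not depend on $\rho$.

**Lemma 6.** *There are $d$ experiments whose ideal probabilities $\theta_l(\alpha)$ lie in $[1/4,3/4]$ and for which $z(\alpha)=(-\ln\theta_l(\alpha))_{l\le d}$ is a chart.*

**Proof.** The matrices are recovered smoothly from the vector $t(\alpha)$ in (19), by normalizing the rows of $(2t_{vij}-1)/(\chi_i\chi_j)$. So $t$ is an embedding, by (A.2). Extend its inverse smoothly from the image of a compact neighbourhood of $A$, and rescale. This gives a smooth map $\psi:[0,1]^{ms^2}\to[1/4,3/4]^d$ and a number $a>0$ such that, near $A$,
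$$\psi(t(\alpha))=(\tfrac12,\dots,\tfrac12)+a\alpha.$$

The $l$th experiment performs each test $n$ times, forms the vector $\hat t$ of success frequencies, and succeeds with probability $\psi_l(\hat t)$. Then $\theta_l(\alpha)$ is the tensor Bernstein polynomial of $\psi_l$ of degree $n$, evaluated at $t(\alpha)$. These polynomials converge uniformly to $\psi_l$ together with their first derivatives. For a fixed large $n$ we thus have $\|D\theta-aI\|\le a/2$ on $A$. Since $A$ is convex, $|\theta(\alpha)-\theta(\alpha')|\ge a|\alpha-\alpha'|/2$. ■

Apply Proposition 3 to this chart and to the controls of Lemma 5. Let $\Lambda'$ be the set of points of $M^{-2}\mathbb Z^d\cap[-R,R]^d$ with at most one coordinate outside $M^{-1}\mathbb Z$. In other words, $\Lambda'$ is obtained by dividing each edge of the grid $\Lambda$ into $M$ parts. It has at most $CM^{d+1}$ points, and it is connected under the steps $\pm M^{-2}e_l$, where $e_l$ now denotes a basis vector of $\mathbb R^d$.

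The procedure stores a point $p\in\Lambda'$ and repeats the following round.

1. If $p\in\Lambda$, draw a control from the distribution attached to $p$. Run it from a fixed initial value of $\hat q$ for a geometric number of steps with mean $\rho^{-2}$.
2. Draw $l\in\{1,\dots,d\}$ and a sign uniformly, and perform the $l$th experiment. Put $p'=p\pm M^{-2}e_l$. If $p'\notin\Lambda'$, or if the sign is $+$ and the experiment failed, keep $p$. Otherwise move to $p'$ with probability $\min\{1,e^{M^2(H(p)-H(p'))}\}$.

**Theorem 3.** *Assume* (A.1) *and* (A.2). *For $0<\varepsilon\le1$ there is a deterministic, time-invariant automaton* (4) *with at most $C\varepsilon^{-(d+s-1)/2}$ states such that, for every $\alpha\in A$,*
$$\lim_{n\to\infty}n^{-1}\sum_{k=0}^{n-1}c(x_k,v_k)\le\lambda^\alpha+\varepsilon\qquad\mathbb P^\alpha\text{-a.s.}$$
*In particular, $K(\varepsilon)\le C\varepsilon^{-(d+s-1)/2}$.*

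**Proof.** Geometric times need no counter, so the procedure is a randomized time-invariant automaton. In step 1 it stores $p\in\Lambda$, the index of a control, and $\hat q_k$. This takes at most $CM^{d+s-1}$ states. In step 2 it stores $p\in\Lambda'$ and a bounded amount of other data. This takes at most $CM^{d+1}$ states. Since $s\ge2$, the total is at most $CM^{d+s-1}$, whatever the value of $\rho$.

Fix $M$. With the ideal probabilities $\theta_l(\alpha)$, step 2 defines an irreducible walk on $\Lambda'$. For neighbours $p$ and $p'=p+M^{-2}e_l$, the ratio of the probabilities of the moves $p\to p'$ and $p'\to p$ is
$$\theta_l(\alpha)e^{M^2(H(p)-H(p'))}=\frac{\omega_\alpha(p')}{\omega_\alpha(p)},\qquad\text{where }\ \omega_\alpha(p)=e^{-M^2(H(p)+\langle p,z(\alpha)\rangle)}.$$
So the invariant law of this walk is proportional to $\omega_\alpha$. Conditioned on $\Lambda$, it equals $\nu_\alpha$.

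In the actual procedure, the pairs $(p,x)$ at the beginnings of rounds form an irreducible Markov chain on $\Lambda'\times E$. The probability of passing from $(p,x)$ to $\{p'\}\times E$ differs from that of the ideal move by $O(\rho)$. Suppose that $\rho_n\to0$ and $\alpha_n\to\alpha$. Then every limit point of the $p$-marginals of the invariant laws is invariant for the ideal walk at $\alpha$. By compactness of $A$, these marginals converge to the normalized $\omega_\alpha$ as $\rho\to0$, uniformly in $\alpha$.

By Lemma 2, a round begun at $(p,x)$ has expected length and expected cost
$$\rho^{-2}1_\Lambda(p)+O(\rho^{-1})\qquad\text{and}\qquad\rho^{-2}1_\Lambda(p)J_p(\alpha)+O(\rho^{-1}).$$
Cut the trajectory at the rounds begun at one fixed pair $(p,x)$, and apply the renewal reward theorem. The average cost converges almost surely to the ratio of the stationary mean cost of a round to its stationary mean length. As $\rho\to0$, this ratio tends to $\sum_p\nu_\alpha(p)J_p(\alpha)$, uniformly in $\alpha$. By (17) and Lemma 5, for small $\rho$ it is at most $\lambda^\alpha+CM^{-2}$ for all $\alpha$. Take $M$ of order $\varepsilon^{-1/2}$.

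It remains to remove the randomization. We use the theorem of Dvoretzky, Wald and Wolfowitz [7]: given finitely many nonatomic probability measures $\mu_i$ and finitely many measurable functions $f_j\ge0$ with sum $1$, there is a measurable partition $(Z_j)$ such that $\mu_i(Z_j)=\int f_j\,d\mu_i$ for all $i,j$. In each memory state, apply it to the $s$ normal laws of $y_k$ given $x_k$, and to the probabilities of the possible outputs $(v_k,\xi_{k+1})$ as functions of $y_k$. This yields a deterministic automaton with the same states. For every $\alpha$, the law of the process $(x_k,\xi_k,v_k)$ is unchanged. The bound for (2) follows by bounded convergence. ■

Theorem 3 concerns long run averages only. It gives no bound on the time that the average cost needs to approach its limit.

Theorems 1, 2 and 3 prove (5) whenever the interior of $A$ contains a regular parameter. Together with Proposition 1 they give the following.

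**Corollary 1.** *For the full family with $0<\beta<1/s$, for any nonzero $h_1,\dots,h_s$ and any cost satisfying* (C),
$$N(\varepsilon)\asymp\varepsilon^{-ms(s-1)/2},\qquad K(\varepsilon)\asymp\varepsilon^{-(ms+1)(s-1)/2}\qquad\text{as }\varepsilon\to0.$$
*The second order is unchanged if general automata are allowed.* ■

For two states and two control values, these orders are $\varepsilon^{-2}$ and $\varepsilon^{-5/2}$.
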